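# Polynomial Coefficient Estimates of Growing Degree and Their Efficiency for the Rayleigh and Related Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best unbiased linear estimates $\mu^*,\lambda^*$ of location and scale whose coefficients are polynomials of degree $d$ in the rank are studied for complete samples of size $n$, as $d\to\infty$ with $d<n$. For the Rayleigh distribution it is shown that
$$\frac{\lambda^2}{n\operatorname{Var}\mu^*}=\log n+4-\pi-\int_{d^2/n}^\infty \frac{e^{-t}}{t}\,dt+o(1).$$
For Weibull and gamma distributions of known shape $\kappa<2$, the efficiency of $\mu^*$ relative to Lloyd's estimate is asymptotic to the gamma distribution function of index $2/\kappa-1$, evaluated at $d^2/n$. It therefore tends to one exactly when $d/\sqrt n\to\infty$. Both results follow from one theorem for smooth densities with a power-law lower end and a regular upper tail.

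## 1. Introduction

The parameters of a distribution $F((x-\mu)/\lambda)$ may be estimated by linear functions of the ordered observations. The best unbiased choice is that of Lloyd [11], which requires all their covariances. Downton [6] reduced the labour by taking the coefficients to be polynomials in the rank. His estimates of degree $d$ are the best combinations of the first $d+1$ sample L-moments of Hosking [9].

Akhter and Hirai [1] worked out the cubic estimates for the Rayleigh distribution. From samples of sizes 5, 6 and 7 they judged these an adequate substitute for Lloyd's. This raises the question of what degree a sample of size $n$ needs, and how much a smaller degree loses.

The closest result known to us is that of Alvarez, Chiann and Morettin [2], who show that a growing number of L-moments gives efficiency in regular models. The Rayleigh location parameter is not regular, since its Fisher information is infinite. For non-regular problems Polfeldt [12] studied the order of the least variance of unbiased estimates. Woodroofe [14] obtained the rate $\sqrt{n\log n}$ for maximum likelihood when the density vanishes linearly. Optimal linear functions of a few extreme observations are treated by Cooke [3] and by Zhigljavsky and Žilinskas [15]. These works do not restrict the degree, and we do not claim the leading order of Lloyd's variance as new.

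In this paper we answer the question when $F(y)\sim y^\kappa$ at zero, with $\kappa$ known, under conditions (A) and (B) of Section 3. We first give an exact variance formula and diagonalize it for the power-function distribution. We then transfer the solution to other distributions, uniformly in the degree. For $\kappa\le2$ the loss is governed by $d^2/n$. This scale is familiar for polynomials on equally spaced points (Coppersmith and Rivlin [4]).

## 2. Properties of Linear Functions of Ordered Random Variables

Let $x_i=\mu+\lambda Y_i$, $i=1,\dots,n$. The $Y_i$ are independent, with distribution $F$ and finite variance. Their density $f$ is positive and continuously differentiable on $(0,b)$, $b\le\infty$, and zero elsewhere. Put
$$Q=F^{-1},\qquad q=Q',\qquad \phi=1/q=f(Q).$$
We write $x^{(r)}$ and $(x)_r$ for falling and rising factorials, $D$ for differentiation, and $\mathcal P_d$ for the polynomials of degree at most $d$. Integrals without limits are over $(0,1)$. Always $d\le n-1$, and constants $C$ do not depend on $n$ or $d$.

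Define
$$T_k=\frac1{n^{(k+1)}}\sum_{i=1}^n(i-1)^{(k)}Y_{(i)},\qquad L\Big(\sum_k a_ku^k\Big)=\sum_k a_kT_k .$$
As $w$ runs through $\mathcal P_d$, $L(w)$ runs through all linear functions with coefficients of degree at most $d$. Now $(k+1)T_k$ is the average of the maxima of all subsamples of size $k+1$. Hence the sum of the coefficients of $L(w)$ and its expectation are, respectively,
$$\ell_1(w)=\int w,\qquad \ell_2(w)=\int wQ. \tag{2.1}$$

Let $\mathcal H$ be the Hilbert space of sequences $X=(X_0,\dots,X_{n-1})$ in $L^2(0,1)$, with
$$\|X\|^2=\sum_s\omega_s\int X_s^2,\qquad \omega_s=\frac1{s!\,(n-1)^{(s)}}.$$
A single function $z$ is identified with $(z,0,\dots,0)$. Put
$$A_s[g](t)=\frac{(1-t)^{s/2}}{t^{s/2+1}}\int_0^tu^{s+1}g(u)\,du,\qquad X_s(w)=A_s[q\,D^sw]. \tag{2.2}$$

The following is a form of Hoeffding's decomposition [8]. Other exact formulae are given in [1, 6, 7].

**Property 1.** *For $w\in\mathcal P_{n-1}$ we have $n\operatorname{Var}L(w)=\|X(w)\|^2$.*

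*Proof.* Write $Y_i=Q(U_i)$ and $\xi_i(u)=1\{U_i\le u\}-u$. Let $\Xi_r(u)$ be the $r$th elementary symmetric function of $\xi_1(u),\dots,\xi_n(u)$. The maximum of $Y_1,\dots,Y_{k+1}$ is $\int\{1-\prod_{i\le k+1}(u+\xi_i)\}q\,du$. Expanding and averaging over subsamples gives
$$L(w)-EL(w)=-\sum_{r=1}^n\frac1{n^{(r)}}\int\Xi_r\,q\,D^{r-1}w\,du.$$
Terms with different $r$ are uncorrelated, and
$$E\,\Xi_r(u)\Xi_r(v)=\binom nr(u\wedge v-uv)^r=\binom nr\,r\,(uv)^r\int_{u\vee v}^1\frac{(1-t)^{r-1}}{t^{r+1}}\,dt.$$
Substitution, with $s=r-1$, gives the result. To justify the interchanges, restrict $u,v$ to $(\varepsilon,1-\varepsilon)$ and let $\varepsilon\to0$, using $\iint(u\wedge v-uv)q(u)q(v)\,du\,dv=\operatorname{Var}Y<\infty$. ∎

Write $Rg=g/t-g'$, so that
$$Rg\cdot R\tilde g=g'\tilde g'-(g\tilde g/t)'. \tag{2.3}$$

**Property 2.** *Let $g,\tilde g\in C^1(0,1)$ tend to zero at both ends and have derivatives in $L^2$. Then $Rg\in L^2$, and*
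$$\int wqg=\langle Rg,X(w)\rangle,\qquad \langle Rg,R\tilde g\rangle=\int g'\tilde g'.$$

*Proof.* Hardy's inequality gives $Rg\in L^2$. Both functions are $o(\sqrt{t(1-t)})$ at the ends, so (2.3) gives the second identity. For the first, integrate $wqg=(tX_0)'g/t$ by parts. The boundary term $X_0g$ vanishes because $|X_0|\le Q\max|w|$ and $Q(t)=O((1-t)^{-1/2})$. ∎

Let $\operatorname{dist}(Z)$ denote the distance of $Z\in\mathcal H$ from the subspace $X(\mathcal P_d)$.

**Property 3.** *For each fixed $z\in L^2$, $\operatorname{dist}(z)\to0$ as $d\to\infty$.*

*Proof.* Suppose $z$ is orthogonal to $X_0(w)$ for every polynomial $w$. By Fubini's theorem the integrable function $uq(u)\int_u^1z(t)t^{-1}dt$ has all moments zero, so $z=0$. Thus the $X_0(w)$ are dense in $L^2$. For fixed $w$, the other components of $X(w)$ contribute $O(1/n)$ to its squared norm. ∎

## 3. Comparison of Covariances under Two Distributions

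Fix $\kappa>0$, and put $a=1/\kappa$ and $\alpha=2/\kappa$. The power-function distribution $y^\kappa$, $0<y<1$, has quantile density $q_0=au^{a-1}$. We denote its map (2.2) by $X^0$. Put $\rho=q/q_0$ and $\sigma=1/\rho$. Our conditions on $F$ are the following.

**(A)** $\sigma(0+)=1$, and $|\sigma'/\sigma|\le Cu^{\eta-1}/(1-u)$ for some $0<\eta\le\frac12$.

**(B)** The functions $g_1=\phi$ and $g_2=Q\phi$ tend to zero at $1$, and their derivatives are square integrable on $(\frac12,1)$.

Condition (A) gives $F(y)\sim y^\kappa$, and the value $\sigma(0+)=1$ only fixes the unit of scale. Condition (B) says that the upper tail is regular for location and scale.

For $F=1-\exp(-y^\kappa)$ we have $\sigma=(1-u)\{-\log(1-u)/u\}^{1-a}$, and both conditions hold. They also hold for a suitably scaled gamma distribution. There $\rho$ is analytic in $u^a$ near $0$, while near $1$ we have $(1-u)\phi'/\phi\to-1$, $\phi'=O(1)$ and $Q=O(|\log(1-u)|)$.

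Integration by parts gives $A_s[\psi g]=M_\psi A_s[g]$ for the functions used below, where $M_\psi$ acts on the $s$th component by
$$M_\psi x(t)=\psi(t)x(t)-\int_0^t\psi'(u)\Big(\frac ut\Big)^{s/2+1}\Big(\frac{1-t}{1-u}\Big)^{s/2}x(u)\,du. \tag{3.4}$$
In particular $X^0(w)=M_\sigma X(w)$. We write $M_\psi^*$ for the operator with the transposed kernel.

**Property 4.** *Suppose that*
$$|\psi(u)|+u(1-u)|\psi'(u)|\le Cu^\eta. \tag{3.5}$$
*Then $\|M_\psi X\|+\|M_\psi^*X\|\le C\|t^\eta X\|$ whenever the right side is finite.*

*Proof.* For every $s$, the kernel in (3.4) is bounded in modulus by
$$\frac{Cu^\eta}{t(1-u)}\le C\min(u,t)^\eta\Big(\frac1t+\frac1{1-u}\Big),\qquad u<t.$$
By Hardy's inequality, the kernels $1/t$ and $1/(1-u)$ on $u<t$ define bounded operators on $L^2$. So do their transposes. ∎

Assume (A) and (B) for the rest of this section. By (A) we can fix a positive integer $m$ with $\rho\le C(1-u)^{-m/2}$. Put $\chi=(1-u)^m$. By (B), $\sigma$ is bounded. Consequently both $\sigma-1$ and $\rho\chi-1$ satisfy (3.5).

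**Property 5.** *If $n$ is large and $\deg w\le n^{2/3}$, then*
$$\|X(\chi w)-M_{\rho\chi}X^0(w)\|\le Cn^{-1/6}\|X^0(w)\|.$$

*Proof.* Put $\psi_j=u^j\rho\,D^j\chi$. By Leibniz's rule, the $s$th component of the difference is
$$\sum_{j=1}^{\min(m,s)}\binom sj\Big(\frac{1-t}t\Big)^{j/2}\big(M_{\psi_j}X^0(w)\big)_{s-j}.$$
The function $(1-t)/t$ decreases, and
$$\Big(\frac{1-u}u\Big)^{j/2}\big(|\psi_j|+u(1-u)|\psi_j'|\big)\le C\rho\,(1-u)^{m-j/2}\le C.$$
The proof of Property 4 therefore bounds the $L^2$ norm of the $j$th term by $C\binom sj\|X^0_{s-j}(w)\|_{L^2}$. Only $s\le n^{2/3}+m$ contribute, and for these
$$\binom sj^2\frac{\omega_s}{\omega_{s-j}}\le\Big(\frac s{n-s}\Big)^j\le Cn^{-1/3}.$$
Summation over $s$ and $j$ completes the proof. ∎

## 4. Polynomial Coefficient Estimates (PCE)

Applied to the observations $x_i$, the statistic $L(w)$ has expectation $\mu\ell_1(w)+\lambda\ell_2(w)$. For $d\ge1$, the PCE $\mu^*$ and $\lambda^*$ are the unbiased statistics of this form, with $w\in\mathcal P_d$, that have least variance. The choice $d=3$ gives the estimates of [1], and $d=n-1$ gives Lloyd's.

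Let $\Omega$ be the covariance matrix of $T_0,\dots,T_d$, and let $\Psi$ have rows $(\ell_1(u^k),\ell_2(u^k))$. By least squares, the covariance matrix of $(\mu^*,\lambda^*)$ is
$$\frac{\lambda^2}nI^{-1},\qquad I=\Psi^{\mathsf T}(n\Omega)^{-1}\Psi. \tag{4.6}$$

Suppose that $\ell_j(w)=\langle Z_j,X(w)\rangle$ on $\mathcal P_d$ for $j=1,2$. By Property 1, $I$ is the Gram matrix of the projections of $Z_1,Z_2$ on $X(\mathcal P_d)$. Hence
$$|I_{jk}-\langle Z_j,Z_k\rangle|\le\operatorname{dist}(Z_j)\operatorname{dist}(Z_k). \tag{4.7}$$

## 5. Estimates of $\mu$ and $\lambda$ from the Power-Function Distribution

Put
$$e_k=\frac{(\alpha)_k}{(k+1)!},\qquad \pi_k=\prod_{j=1}^k\frac{n-j}{n+\alpha+j}.$$
Unrestricted linear estimation for this distribution is classical [10]. Products like $\pi_k$ occur as eigenvalues of Bernstein–Durrmeyer operators [5].

**Theorem 1.** *For $F(y)=y^\kappa$ on $(0,1)$ and $1\le d<n$,*
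$$I=\sum_{k=0}^d(2k+\alpha+1)\pi_k\,v_kv_k^{\mathsf T},\qquad v_k=\big(e_k+(-1)^k\kappa,\ (-1)^k\kappa\big)^{\mathsf T}.$$

*Proof.* The substitution $w=\kappa\{(a+1)h+uh'\}$ is a bijection of $\mathcal P_d$. It gives
$$\int wu^a=\kappa h(1),\qquad\int w(1-u^a)=\int h, \tag{5.8}$$
and $u^{s+1}q_0D^sw=D(u^{a+s+1}D^sh)$. Thus $X_s^0(w)=t^a\{t(1-t)\}^{s/2}D^sh$, and
$$\|X^0(w)\|^2=S_\alpha(h):=\sum_s\omega_s\int t^{\alpha+s}(1-t)^s(D^sh)^2 .$$

Let $P_k^\alpha(t)=P_k^{(\alpha,0)}(1-2t)$. The derivative and norm formulae for Jacobi polynomials [13, Chapter IV] give
$$\int t^{\alpha+s}(1-t)^sD^sP_k^\alpha\,D^sP_l^\alpha=\delta_{kl}\frac{k^{(s)}(k+\alpha+1)_s}{2k+\alpha+1}.$$
By the Chu–Vandermonde identity,
$$\sum_{s=0}^k\omega_sk^{(s)}(k+\alpha+1)_s=\frac{(-n-k-\alpha)_k}{(1-n)_k}=\frac1{\pi_k}.$$
Therefore
$$S_\alpha\Big(\sum_k\beta_kP_k^\alpha\Big)=\sum_k\frac{\beta_k^2}{(2k+\alpha+1)\pi_k}. \tag{5.9}$$
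Finally $P_k^\alpha(1)=(-1)^k$. Rodrigues' formula $k!\,t^\alpha P_k^\alpha=D^k\{t^{k+\alpha}(1-t)^k\}$ and integration by parts give $\int P_k^\alpha=e_k$. By (5.8), $(\ell_1,\ell_2)^{\mathsf T}=v_k$ when $h=P_k^\alpha$, and the theorem follows. ∎

Define
$$h_d=\sum_{k=0}^d(2k+\alpha+1)e_k\pi_kP_k^\alpha,\qquad G_d=\sum_{k=0}^d(2k+\alpha+1)e_k^2\pi_k .$$
Let $w_d=\kappa\{(a+1)h_d+uh_d'\}$ and $W_d=X^0(w_d)$. By (5.8) and (5.9), for $w\in\mathcal P_d$ and $d'\le d$,
$$\langle W_d,X^0(w)\rangle=\int w(1-u^a),\qquad\|W_d\|^2=G_d,\qquad\|W_d-W_{d'}\|^2=G_d-G_{d'}. \tag{5.10}$$

From now on $d\to\infty$, with $n>d$ arbitrary. We write $\gamma$ for Euler's constant, and
$$\tau=d^2/n,\qquad \nu=\min(d,\sqrt n),\qquad E_1(\tau)=\int_\tau^\infty t^{-1}e^{-t}dt.$$

**Property 6.** *If $\alpha>1$, then*
$$G_d\sim\frac{n^{\alpha-1}}{\Gamma(\alpha)^2}\int_0^\tau t^{\alpha-2}e^{-t}dt\asymp\nu^{2\alpha-2}.$$
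*If $\alpha=1$, then $G_d=\log n+\gamma-E_1(\tau)+o(1)=2\log\nu+O(1)$. In both cases, for fixed $m$ and $d'=\min(d-m,\lfloor n^{2/3}\rfloor)$, we have $G_d-G_{d'}=O(\nu^{2\alpha-3})$.*

*Proof.* Clearly $\pi_k\le e^{-k^2/2n}$. For $k\le n/2$ we have $\log\pi_k=-k^2/n+O(k/n+k^3/n^2)$. Hence, for all $k<n$,
$$|\pi_k-e^{-k^2/n}|\le C(k/n)e^{-k^2/4n}.$$
Also $(2k+\alpha+1)e_k^2\sim2k^{2\alpha-3}/\Gamma(\alpha)^2$. So replacing $\pi_k$ by $e^{-k^2/n}$ changes $G_d$ by $O(\nu^{2\alpha-3})$. For $\alpha>1$, comparison with $\int_0^d2x^{2\alpha-3}e^{-x^2/n}dx$ gives the assertion. For $\alpha=1$,
$$G_d=\sum_{k=0}^d\frac2{k+1}-\sum_{k=0}^d\frac{2(1-e^{-k^2/n})}{k+1}+o(1)=2\log d+2\gamma-\int_0^\tau\frac{1-e^{-t}}t\,dt+o(1),$$
and the last integral equals $\gamma+\log\tau+E_1(\tau)$.

The last $m$ terms of $G_d$ are each $O(d^{2\alpha-3}e^{-\tau/4})=O(\nu^{2\alpha-3})$. The terms with $k>n^{2/3}$ sum to less than any power of $1/n$. This proves the final statement. ∎

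The next property says that $W_d$ is concentrated at the lower end.

**Property 7.** *Fix $0<\theta\le\frac12$. If $\alpha>1$, then $\|t^\theta W_d\|=o(G_d^{1/2})$. If $\alpha=1$, then*
$$\|t^\theta(W_d-t^{-1/2})\|=O(\nu^{-\theta}G_d^{1/2}).$$

*Proof.* Note that $\|t^{1/2}W_d\|^2=S_{\alpha+1}(h_d)$. The contiguous relation
$$(2k+\alpha+1)P_k^\alpha=(k+\alpha+1)P_k^{\alpha+1}-kP_{k-1}^{\alpha+1}$$
gives $h_d=\sum_{k\le d}b_kP_k^{\alpha+1}$. Here $b_d=(d+\alpha+1)e_d\pi_d$, and for $k<d$,
$$b_k=(k+\alpha+1)e_k\pi_k-(k+1)e_{k+1}\pi_{k+1}=\frac{2k+\alpha+2}{k+2}\,e_k\pi_k\Big\{1+\frac{(k+1)(k+\alpha)}{n+\alpha+k+1}\Big\}.$$
Replacing $\alpha$ by $\alpha+1$ turns $\pi_k$ into $\tilde\pi_k=\pi_k(n+\alpha+1)/(n+\alpha+k+1)\ge\pi_k/2$. By (5.9), $S_{\alpha+1}(h_d)$ is the sum of the terms
$$\frac{b_k^2}{(2k+\alpha+2)\tilde\pi_k}\le\begin{cases}C(k+1)^{2\alpha-5}e^{-k^2/4n},&k<d,\\ C\nu^{2\alpha-3},&k=d.\end{cases} \tag{5.11}$$

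For $\alpha>1$ this sum is $o(G_d)$. Splitting the integrals at any fixed $\delta>0$ gives $\|t^\theta W_d\|^2\le\delta^{2\theta}G_d+o(G_d)$, which proves the first assertion.

Let $\alpha=1$. By Rodrigues' formula, the coefficients of $1/t$ in the orthogonal basis $P_k^{\alpha+1}$ of $L^2(t^2dt)$ are $c_k=(2k+3)/\{(k+1)(k+2)\}$. Putting $b_k=0$ for $k>d$, we obtain
$$\|t^{1/2}(W_d-t^{-1/2})\|^2=\sum_{k\ge0}\frac{(b_k-c_k)^2}{2k+3}+\sum_{k\le d}\frac{b_k^2}{2k+3}\Big(\frac1{\tilde\pi_k}-1\Big).$$
The first sum comes from $s=0$ and the second from $s\ge1$. For $k<\nu$, both $b_k/c_k-1$ and $1/\tilde\pi_k-1$ are $O((k+1)^2/n)$, so these terms contribute $O(\nu/n)$. By (5.11), the terms with $k\ge\nu$ contribute $O(1/\nu)$. The total is $O(1/\nu)$. Splitting at $t=1/\nu$ now gives
$$\|t^\theta(W_d-t^{-1/2})\|^2\le\nu^{-2\theta}(2G_d+1/\theta)+C\nu^{-2\theta}.\qquad∎$$

## 6. Asymptotic Properties of the PCE

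Put $J_{jk}=\int g_j'g_k'$ whenever the integral converges. These are the usual Fisher information integrals. Under (A), $g_1'=O(u^{-a})$, $g_2=O(u)$ and $g_2'=O(1)$ near zero. When $\kappa=2$ we have $\phi'=u^{-1/2}(1+O(u^\eta))$ there, so under (B) the constant
$$K=\int\{\phi'(u)^2-1/u\}\,du$$
is finite.

**Theorem 2.** *Let $F$ be as in Section 2 and satisfy (A) and (B). Let $d\to\infty$ with $d\le n-1$, and put $\tau=d^2/n$, which need not converge.*

*(i) If $\kappa>2$, then $I\to J$.*

*(ii) If $\kappa=2$, then*
$$\frac{\lambda^2}{n\operatorname{Var}\mu^*}=\log n-E_1(\tau)+\gamma+4+K-\frac{J_{12}^2}{J_{22}}+o(1).$$

*(iii) If $\kappa<2$ and $\alpha=2/\kappa$, then*
$$\frac{\lambda^2}{\operatorname{Var}\mu^*}\sim\frac{n^\alpha}{\Gamma(\alpha)^2}\int_0^\tau t^{\alpha-2}e^{-t}dt.$$

*In cases (ii) and (iii), $n\operatorname{Var}\lambda^*\to\lambda^2/J_{22}$.*

*Proof.* By Property 2 we may take $Z_2=Rg_2$. Property 3 and (4.7) give $\operatorname{dist}(Z_2)\to0$ and $I_{22}\to J_{22}>0$. If $\kappa>2$ we may likewise take $Z_1=Rg_1$, which proves (i).

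Let $\kappa\le2$. Split $\ell_1(w)$ into $\int w(1-u^a)$ and $\int wu^a$. To the first part apply (5.10) and $X^0=M_\sigma X$. To the second apply Property 2 with $g=u^a\phi=\kappa u\sigma$. This shows that we may take
$$Z_1=W_d+M_{\sigma-1}^*W_d-\kappa t\sigma'. \tag{6.12}$$
With $m$ as in Section 3 and $d'$ as in Property 6, the polynomial $\chi w_{d'}$ lies in $\mathcal P_d$. Properties 4–6 and (5.10) give, in norm,
$$X(\chi w_{d'})=W_d+M_{\rho\chi-1}W_d+O\big(\nu^{\alpha-3/2}+n^{-1/6}G_d^{1/2}\big). \tag{6.13}$$

*The case $\kappa<2$.* By Properties 4 and 7, both (6.12) and (6.13) equal $W_d+o(G_d^{1/2})$. Hence $\operatorname{dist}(Z_1)=o(G_d^{1/2})$ and $I_{11}\sim G_d$. For every $\delta>0$,
$$|\langle W_d,Z_2\rangle|\le G_d^{1/2}\|Z_21_{(0,\delta)}\|+\delta^{-1/2}\|t^{1/2}W_d\|\,\|Z_2\|.$$
It follows that $\langle W_d,Z_2\rangle$ and $I_{12}$ are $o(G_d^{1/2})$. Inverting $I$ and using Property 6 proves the assertions in this case.

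*The case $\kappa=2$.* Now $G_d=O(\log\nu)$, so the error in (6.13) tends to zero. By Properties 4 and 7, $M_{\rho\chi-1}W_d$ differs by $o(1)$ from the fixed $L^2$ function $M_{\rho\chi-1}t^{-1/2}$. Property 3 and (6.13) then give $\operatorname{dist}(W_d)\to0$.

In the same way, (6.12) becomes
$$Z_1=W_d+z_1+O(\nu^{-\eta}G_d^{1/2}),\qquad z_1=M_{\sigma-1}^*t^{-1/2}-2t\sigma'\in L^2. \tag{6.14}$$
Thus $\operatorname{dist}(Z_1)\to0$, and $I_{jk}=\langle Z_j,Z_k\rangle+o(1)$ by (4.7).

On the component $s=0$ we have $M_\psi^*x(u)=\psi(u)x(u)-u\psi'(u)\int_u^1x(t)t^{-1}dt$. Since $\phi=2t^{1/2}\sigma$, this gives
$$z_1=(\sigma-1)t^{-1/2}-2t^{1/2}\sigma'=R\phi-t^{-1/2}.$$
Near zero, $z_1=O(t^{\eta-1/2})$ and $Z_2=O(1)$. So $t^{-\eta/2}z\in L^2$ for $z=z_1$ and for $z=Z_2$. For both, Property 7 with $\theta=\eta/2$ yields $\langle W_d,z\rangle\to\int t^{-1/2}z$. The error in (6.14) remains $o(1)$ after multiplication by $\|W_d\|$. Consequently
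$$I_{11}=G_d+\int\{(R\phi)^2-1/t\}\,dt+o(1),\qquad I_{12}=\int R\phi\,Rg_2+o(1).$$
Now apply (2.3). The function $\phi^2/t$ tends to $4$ at zero and to $0$ at one, while $\phi g_2/t$ vanishes at both ends. Hence
$$I_{11}=G_d+K+4+o(1),\qquad I_{12}\to J_{12}.$$
Property 6 and (4.6) complete the proof. ∎

Let $\operatorname{eff}(n,d)$ be the variance of Lloyd's estimate of $\mu$ divided by $\operatorname{Var}\mu^*$.

**Corollary 1.** *Under the hypotheses of Theorem 2,*
$$\operatorname{eff}(n,d)=\begin{cases}1+o(1),&\kappa>2,\\[4pt] \min\Big(1,\dfrac{2\log d}{\log n}\Big)+O\Big(\dfrac1{\log n}\Big),&\kappa=2,\\[10pt] \dfrac{1+o(1)}{\Gamma(2/\kappa-1)}\displaystyle\int_0^{d^2/n}t^{2/\kappa-2}e^{-t}dt,&\kappa<2.\end{cases}$$
*If instead $d\ge1$ is fixed and $n\to\infty$, the efficiency has exact order $1/\log n$ for $\kappa=2$ and $n^{1-2/\kappa}$ for $\kappa<2$.*

*Proof.* Apply Theorem 2 with degrees $d$ and $n-1$. For fixed $d$, $n\Omega$ tends to the nonsingular Gram matrix of the functions $X_0(u^k)$, so $n\operatorname{Var}\mu^*$ has a finite positive limit. ∎

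**Table 1.** Limiting efficiency of $\mu^*$ when $d/\sqrt n\to c$

| $\kappa$ | Limit | $c=0.5$ | $c=1$ | $c=1.5$ | $c=2$ |
|---|---|---|---|---|---|
| $4/3$ | $\operatorname{erf}c$ | 0.520 | 0.843 | 0.966 | 0.995 |
| $1$ | $1-e^{-c^2}$ | 0.221 | 0.632 | 0.895 | 0.982 |
| $2/3$ | $1-(1+c^2)e^{-c^2}$ | 0.026 | 0.264 | 0.657 | 0.908 |

The proof also supplies coefficients which need neither covariances nor a matrix inversion.

**Corollary 2.** *Under the hypotheses of Theorem 2 with $\kappa\le2$, put*
$$\bar w=\chi w_{d'}-c\,(2u-1),\qquad c=\frac{\int\chi w_{d'}Q}{\int(2u-1)Q}.$$
*For large $d$, the statistic $L(\bar w)/\ell_1(\bar w)$, computed from the $x_i$, is exactly unbiased for $\mu$. Its variance is asymptotic to $\operatorname{Var}\mu^*$.*

*Proof.* By construction $\ell_2(\bar w)=0$. In both cases of the preceding proof, $Z_1$ and $X(\chi w_{d'})$ equal $W_d+o(G_d^{1/2})$, and $\langle W_d,Z_2\rangle=o(G_d^{1/2})$. Hence $c=o(G_d^{1/2})$, so $\|X(\bar w)\|^2\sim G_d$ and $\ell_1(\bar w)\sim G_d$. The variance is therefore asymptotic to $\lambda^2/(nG_d)$, as is that of $\mu^*$. ∎

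## 7. Estimates of $\mu$ and $\lambda$ for Rayleigh Samples

Let $F(y)=1-e^{-y^2}$, so that $\kappa=2$. At $u=F(y)$ we have $g_1'=1/y-2y$ and $g_2'=2-2y^2$. Hence $J_{22}=4$ and $J_{12}=2\sqrt\pi$. With $z=y^2$,
$$K=\lim_{\varepsilon\to0}\Big\{\int_\varepsilon^\infty\Big(\frac1z-4+4z\Big)e^{-z}dz+\log(1-e^{-\varepsilon})\Big\}=-\gamma.$$
As $d\to\infty$ with $d<n$, Theorem 2 therefore gives
$$\frac{\lambda^2}{n\operatorname{Var}\mu^*}=\log n+4-\pi-E_1\Big(\frac{d^2}n\Big)+o(1),\qquad\operatorname{Var}\lambda^*\sim\frac{\lambda^2}{4n}. \tag{7.15}$$
In particular, Lloyd's estimate of $\mu$ has variance $\lambda^2/\{n(\log n+4-\pi+o(1))\}$.

The cubic estimate of $\mu$, however good in small samples, has efficiency of order $1/\log n$ in large ones. Degree $\lfloor n^\beta\rfloor$, $0<\beta<1$, gives limiting efficiency $\min(1,2\beta)$. The loss $E_1(d^2/n)$ in (7.15) tends to zero exactly when $d/\sqrt n\to\infty$. For $\lambda$, any degree tending to infinity suffices.
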